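# The number of outcomes needed in POVM-based representations of multi-dimensional one-port elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive operator-valued measure (POVM) can be used to write the $n\times n$ impedance of a one-port as a mixture of scalars, to which scalar network stability conditions apply. The number of scalars required is determined in this paper, for $n\ge2$. If a matrix has such a representation with coefficients in a convex subset of the plane, then it has one with $n(n+3)/2$ rank-1 outcomes, and this number cannot be lowered in general. For 2D one-ports it is five, one more than a tetrahedral POVM provides. When $d\ge3$ Hermitian matrices share one POVM, with effects of any rank, the exact worst-case number is $(d-1)n^2+1$. Convex sets other than half-planes arise when the coupling elements of a network are heterogeneous. A decentralized spectral cover is obtained for such networks, with a sharp constant that does not depend on $n$. Numerical ranges cannot replace the POVM coefficients in this cover, whatever the constant.

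## I. Introduction

The reduction of multi-dimensional one-port elements to scalar ones is studied in this paper. At each frequency, the impedance of an $n$-dimensional one-port is a matrix $\Phi\in\mathbb C^{n\times n}$. A POVM-based representation expresses it as $\sum_m\varphi_mE_m$, where the $\varphi_m$ are scalars and the positive semidefinite effects $E_m$ sum to the identity. An, Cantoni and Farokhi [1] use such representations to carry the scalar stability conditions of Lestas and Vinnicombe [2] over to networks of 2D one-ports. Each element is tested by asking whether its coefficients can be placed in an admissible region.

The POVMs in [1] have four outcomes, which matches the dimension of $\mathbb C^{2\times2}$. The coupling elements there share a dynamic factor, so the admissible region is a half-plane, and a suitably turned tetrahedral POVM is optimal. Without the shared factor, more general convex regions appear. It is then natural to ask whether four outcomes are still enough, and what the right number is in dimension $n$.

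The main contribution is an exact answer. The number is $n(n+3)/2$, which is also the number of general points through which a plane curve of degree $n$ can be drawn. The $n^2$ outcomes of a minimal informationally complete POVM are therefore too few when $n=2$, and more than necessary when $n\ge4$. For $d\ge3$ Hermitian matrices sharing a POVM with effects of any rank, curves are replaced by determinantal hypersurfaces, and the number is $(d-1)n^2+1$. A spectral cover for heterogeneous coupling is also established, as proposed for future work in [1]. The count identifies the size of POVM needed to use it without loss.

A rank-1 representation with $r$ outcomes is the same thing as an $r\times r$ normal dilation. Dilations of size linear in $n$ are classical for discs [3] and triangles (see [4]). For general sets, finite bounds appear in dilation theory [5]–[8], matrix moment problems [9], and the joint measurability of quantum observables [10]. They rest on Carathéodory's theorem, which gives $3n^2$ for one complex matrix and $(d+1)n^2$ for $d$ Hermitian ones. The exact values do not appear to have been determined before. The upper bound below combines a genericity argument with a form of facial reduction [11]. The lower bound adapts a device from scalar moment theory, in which the atoms are placed on the zeros of a non-negative polynomial; e.g., see [12]. Heterogeneous matrix-valued coupling is treated in [13]–[15] through block conditions and Davis–Wielandt shells. The cover given here uses only scalar data for each element, and it is not claimed to be less conservative than those conditions.

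Section II collects notation and preliminaries, and Section III states the problem. The outcome counts, the spectral cover and the stability conditions are presented in Section IV. Small POVMs are constructed in Section V. Section VI gives an element that passes the test with five outcomes but not with four. Open questions are listed in Section VII.

## II. Preliminaries

### A. Notation

Let $[r]:=\{1,\dots,r\}$ and $j:=\sqrt{-1}$. The real vector space of $n\times n$ Hermitian matrices is $\mathbb H^n$, and $E\succeq0$ means that $E$ is positive semidefinite. Spectrum, numerical range, trace and adjugate are written $\operatorname{spec}$, $\operatorname{num}$, $\operatorname{tr}$ and $\operatorname{adj}$. For $z\in\mathbb R^d$ and $E\in\mathbb H^n$, the tuple $z\otimes E$ consists of the multiples of $E$ by the coordinates of $z$. The stable proper rational functions form $\mathcal{RH}_\infty$.

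### B. Graphs

A connected graph with $p\ge2$ nodes and $q$ edges has incidence matrix $B\in\{-1,0,1\}^{p\times q}$. The set of edges at node $k$ is $\mathcal E_k$.

### C. Convex hulls

The convex hull is denoted by $\operatorname{Co}$. The S-hull of $\mathcal D\subset\mathbb C$ is
$$\mathcal S(\mathcal D):=\{c^2: c\in\operatorname{Co}(\{w:w^2\in\mathcal D\})\}.$$
It is convex [2], it contains $\mathcal D$ and $0$, and $\mathcal S(\mathcal S(\mathcal D))=\mathcal S(\mathcal D)$.

### D. POVM-based representations

A POVM with $r$ outcomes is a list of effects $E_1,\dots,E_r\succeq0$ with sum $I_n$. Zero effects are allowed. It is *rank-1* if $E_m=u_mu_m^*$ for some $u_m\in\mathbb C^n$, $m\in[r]$.

A *representation over* $\Omega\subset\mathbb R^d$ of $(X_1,\dots,X_d)\in(\mathbb H^n)^d$ consists of a POVM and coefficients $z_m\in\Omega$ such that
$$(X_1,\dots,X_d)=\sum_{m\in[r]}z_m\otimes E_m. \tag{1}$$
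Splitting the effects makes any representation rank-1, at the cost of more outcomes.

A matrix $\Phi=X_1+jX_2$ is treated as the case $d=2$, with $\mathbb R^2$ identified with $\mathbb C$. A rank-1 representation then reads
$$\Phi=\sum_{m\in[r]}\varphi_mu_mu_m^*=U^*\Big(\bigoplus_{m\in[r]}\varphi_m\Big)U,\qquad U^*U=I_n, \tag{2}$$
where $U$ has rows $u_m^*$. This is a normal dilation of size $r$ with spectrum in $\Omega$.

### E. Determinantal polynomials

A *pencil* of size $n$ is a map $\Lambda(\xi)=\Lambda_0+\sum_{i\in[d]}\xi_i\Lambda_i$ with all $\Lambda_i\in\mathbb H^n$. For fixed $d\ge2$, define
$$\delta_n:=\begin{cases}n(n+3)/2,& d=2,\\ (d-1)n^2+1,& d\ge3.\end{cases}$$
The difference $\delta_{a+b}-\delta_a-\delta_b$ equals $ab$ in the first case and $2(d-1)ab-1$ in the second. Hence
$$\delta_a+\delta_b+1\le\delta_{a+b}\qquad(a,b\ge1). \tag{3}$$

The next result is classical for $d=2$; see Dickson [16]. For $d\ge3$ it is due to Reichstein and Vistoli [17].

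**Lemma 1.** *The image of the map*
$$\chi:(\mathbb C^{n\times n})^d\to\mathbb C[\xi],\qquad \chi(A):=\det\Big(I_n+\sum_{i\in[d]}\xi_iA_i\Big),$$
*has Zariski closure of dimension $\delta_n$. In particular, when $d=2$ the image is dense in the polynomials of degree at most $n$ with constant term $1$.*

## III. Problem formulation

### A. Interconnected network stability

A star network with impedance $Z:=\bigoplus_{k\in[p]}Z_k$ is connected to a coupling network with admittance
$$Y:=(B\otimes I_n)\Big(\bigoplus_{\ell\in[q]}Y_\ell\Big)(B^*\otimes I_n).$$
The return ratio is $L:=ZY$. No relation between the $Y_\ell$ is imposed.

**Assumption 1.** All $Z_k$ and $Y_\ell$ belong to $\mathcal{RH}_\infty^{n\times n}$, with $n\ge2$.

**Definition 1.** The interconnection is stable if $(I_{np}+L)^{-1}\in\mathcal{RH}_\infty^{np\times np}$.

The following form of the Nyquist criterion is standard. It is proved in [1, Lem. 2] by an argument that does not depend on $n$.

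**Lemma 2.** *If $-1\notin\operatorname{spec}(\tau L(j\omega))$ for all $\tau\in[0,1]$ and $\omega\in\mathbb R\cup\{\infty\}$, then the interconnection is stable.*

### B. The size of a local certificate

The decentralized conditions in [1], and those below, require each star element to have a representation over a convex set $\Omega$. Restricting the number of outcomes may make such a test more conservative. The problem is to find the least number for which this never happens, whatever the element and the set.

## IV. Main results

### A. The number of outcomes

**Theorem 1.** *Let $n\ge2$ and let $\Omega\subset\mathbb C$ be convex. If $\Phi\in\mathbb C^{n\times n}$ has a representation over $\Omega$, then it has a rank-1 representation over $\Omega$ with $n(n+3)/2$ outcomes.*

One POVM may also be required to serve several matrices, such as the values of an impedance at several frequencies. This corresponds to larger $d$.

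**Theorem 2.** *Let $n,d\ge2$ and let $\Omega\subset\mathbb R^d$ be any set. If a tuple in $(\mathbb H^n)^d$ has a representation over $\Omega$, then it has one with $\delta_n$ outcomes, with no restriction on the ranks of the effects.*

Both theorems are proved in Section V. Neither can be improved.

**Theorem 3.** *For all $n,d\ge2$ there exist a convex polytope $\Omega\subset\mathbb R^d$ and a tuple in $(\mathbb H^n)^d$ that has a rank-1 representation over $\Omega$ with $\delta_n$ outcomes, and no representation over $\Omega$ with fewer, whatever the ranks.*

A proof is given in Appendix C.

*Remark 1.* Half-planes are far from the worst case. If $\Phi$ has a representation over $\{\Re\varphi>0\}$, then $\Phi+\Phi^*$ is positive definite, so $0<\|\Phi-tI_n\|<t$ for large $t$. Applied on the defect spaces, the construction in [3] dilates a matrix of norm one to a unitary of size at most $2n-1$. So $2n-1$ rank-1 outcomes suffice for an open half-plane, and three suffice for the test in [1].

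*Remark 2.* A family of $h$ measurements on $\mathbb C^n$, with $o$ outcomes each, is jointly measurable exactly when its $d=h(o-1)$ independent effects have a representation over the finite set of deterministic outcome assignments. For $n\ge2$ and $d\ge3$, Theorem 2 lowers the bound in [10] on the number of outcomes of a parent measurement from $(d+1)n^2$ to $(d-1)n^2+1$. Sharpness is not claimed for this particular set.

### B. Decentralized spectral covering

Fix a frequency and suppress it from the notation. Let $Z_k$ and $Y_\ell$ have representations with coefficients $\varphi_{k,m}$ and $\psi_{\ell,i}$, respectively. Define
$$\mathcal S_k:=\mathcal S\big(\{\psi_{\ell,i}:\ell\in\mathcal E_k,\ \text{all } i\}\big).$$

**Theorem 4.** *For every choice of these representations,*
$$\operatorname{spec}(L)\subset\operatorname{Co}\Big(\bigcup_{k\in[p]}\bigcup_m 4|\mathcal E_k|\,\varphi_{k,m}\,\mathcal S_k\Big). \tag{4}$$
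*Already for $n=2$ and a single edge:*

1. *the constant $4$ cannot be reduced;*
2. *no constant makes (4) valid in general if the coefficient sets are replaced by $\operatorname{num}(Z_k)$ and $\operatorname{num}(Y_\ell)$.*

A proof is given in Appendix D. The second item distinguishes this setting from that of [1]. There, by [1, Thm. 3], the optimized POVM test reduces to a test on numerical ranges.

### C. Decentralized stability conditions

For $|\theta|<\pi/2$, define the convex set
$$\Omega_k(\theta):=\big\{\varphi\in\mathbb C:\ (\forall s\in\mathcal S_k)\ \ 4|\mathcal E_k|\,\Re(e^{j\theta}\varphi s)>-\cos\theta\big\}. \tag{5}$$
Apart from $\theta$, it depends only on the edges at node $k$.

**Theorem 5.** *Suppose that at each $\omega\in\mathbb R\cup\{\infty\}$ there are an angle $\theta$ and representations of the $Y_\ell(j\omega)$ such that every $Z_k(j\omega)$ has a representation over $\Omega_k(\theta)$. Then the interconnection is stable. Whenever this hypothesis holds, it holds with all POVMs rank-1 and having $n(n+3)/2$ outcomes.*

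*Proof.* By (4) and (5), $\operatorname{spec}(L(j\omega))$ lies in the half-plane $\{w:\Re(e^{j\theta}w)>-\cos\theta\}$. This is convex, contains $0$ and excludes $-1$, so Lemma 2 applies.

For the last claim, apply Theorem 1 to each $Y_\ell(j\omega)$, taking $\Omega$ to be the convex hull of its coefficients. The new coefficients lie in the old sets $\mathcal S_k$ at both end nodes. So no $\mathcal S_k$ grows, and no $\Omega_k(\theta)$ shrinks. Now apply Theorem 1 to each $Z_k(j\omega)$ with $\Omega=\Omega_k(\theta)$. ∎

## V. Choosing the POVMs

The outcomes are reduced by moving the tuple to the boundary of a cone. A supporting functional there is a pencil, and its determinant must vanish at the coefficients that it constrains. If the coefficients are in general position, few of them can do so.

### A. Generic coefficients

Fix $d\ge2$. A list $\mathbf z=(z_m)_{m\in[N]}$ in $\mathbb R^d$ is called *generic* if $N\ge d+1$ and its $Nd$ coordinates are algebraically independent over $\mathbb Q$. Such lists are dense, and each one affinely spans $\mathbb R^d$.

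To treat both theorems together, set $\langle r\rangle:=r$ if $d=2$, and $\langle r\rangle:=\min\{r,1\}$ if $d\ge3$.

**Lemma 3.** *If $\mathbf z$ is generic and $\Lambda$ is a pencil of size $a$ with $\det\Lambda\not\equiv0$, then*
$$\sum_{m\in[N]}\langle\dim\ker\Lambda(z_m)\rangle\le\delta_a.$$

A proof is given in Appendix A. Next, define the convex cone
$$\mathcal K_n(\mathbf z):=\Big\{\sum_{m\in[N]}(1,z_m)\otimes E_m:\ E_m\succeq0\Big\}\subset(\mathbb H^n)^{d+1}.$$
It is closed, because the first component $\sum_mE_m$ bounds every $E_m$. The *length* of a decomposition $(E_m)_{m\in[N]}$ is $\sum_m\langle\operatorname{rank}E_m\rangle$. Length is subadditive, and it bounds the number of non-zero $E_m$.

**Lemma 4.** *Let $\mathbf z$ be generic and $n\ge1$. Every boundary point of $\mathcal K_n(\mathbf z)$ has a decomposition of length at most $\delta_n$. Every point of $\mathcal K_n(\mathbf z)$ has one of length at most $\delta_n+1$.*

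A proof is given in Appendix B.

### B. Removing the last outcome

*Proof of Theorems 1 and 2.* Start from a representation $(z_m,E_m)_{m\in[N]}$ over $\Omega$. Pad it with repeated coefficients and zero effects so that $N\ge\delta_n+1$. Note that $\delta_n+1\ge d+2$, since $n\ge2$. Put $X:=(I_n,X_1,\dots,X_d)$.

Suppose first that $\mathbf z$ is generic. Given $c\in\operatorname{Co}(\mathbf z)$, let $t\ge0$ be maximal such that
$$X':=X-t\,(1,c)\otimes I_n\in\mathcal K_n(\mathbf z).$$
Then $t\le1$ and $X'$ is a boundary point. By Lemma 4, $X'$ has a decomposition $(E'_m)$ of length at most $\delta_n$, and $\sum_mE'_m=(1-t)I_n$.

For Theorem 1, take $c=z_1$. If $t=1$, then $X=(1,c)\otimes I_n$, and $n\le\delta_n$ rank-1 outcomes suffice. Otherwise
$$X=\sum_{m\in[N]}\big(1,\,(1-t)z_m+tc\big)\otimes\frac{E'_m}{1-t}.$$
The coefficients lie in $\operatorname{Co}(\mathbf z)$. Since $d=2$, the ranks sum to at most $\delta_n$. Splitting the effects gives a rank-1 representation with $\delta_n$ outcomes.

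For Theorem 2, first use Lemma 4 to pass to a sublist with $N=\delta_n+1$, which is again generic. By Radon's theorem, it has two disjoint parts whose convex hulls meet. Take $c$ in the intersection. The decomposition of $X'$ omits some point $z_{m_0}$. One of the two parts also omits it, so $c=\sum_{m\ne m_0}\vartheta_mz_m$ for some convex weights $\vartheta_m$. The effects $E'_m+t\vartheta_mI_n$, $m\ne m_0$, then represent the tuple with $\delta_n$ outcomes and coefficients in $\mathbf z$.

For arbitrary $\mathbf z$, take generic lists converging to it and keep the effects $E_m$ fixed. The tuples defined by (1) converge to the given one, and each has a representation with $\delta_n$ outcomes as above. The coefficients and effects are bounded, so they converge along a subsequence. Rank at most one is preserved in the limit. The limiting coefficients lie in $\operatorname{Co}(\mathbf z)\subset\Omega$ for Theorem 1, and in $\mathbf z\subset\Omega$ for Theorem 2. ∎

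## VI. Example: a 2D element that needs five outcomes

The data in this example are chosen for symmetry. Let $\zeta:=e^{2\pi j/5}$. Consider a node $k$ with five edges, at a frequency where
$$Y_\ell=\frac{\zeta^\ell}{20\cos^2(\pi/10)}\,I_2,\qquad Z_k=\tau J,\qquad J:=\begin{bmatrix}0&1\\0&0\end{bmatrix},$$
with $0<\tau<1$. Each $Y_\ell$ is represented by its single scalar coefficient. Then $20\,\mathcal S_k=\{c^2:c\in\mathcal C\}$, where $\mathcal C$ is the regular decagon whose sides touch the unit circle at the points $\nu$ with $\nu^{10}=-1$. Put
$$\overline\Omega:=\{\varphi:(\forall c\in\mathcal C)\ \Re(\varphi c^2)\ge-1\}.$$
By (5), $\tau\overline\Omega\subset\Omega_k(0)$ and $\Omega_k(\theta)\subset e^{-j\theta}\cos\theta\;\overline\Omega$.

Since $\mathcal C$ contains the unit disc, $\overline\Omega$ lies in the unit disc. Write a unimodular $\varphi$ as $-\bar\nu^2$ with $|\nu|=1$. If $\nu$ is interior to $\mathcal C$, then a slightly larger multiple of $\nu$ shows that $\varphi\notin\overline\Omega$. If $\nu$ is a point of tangency, then $\Re(\bar\nu^2c^2)\le(\Re(\bar\nu c))^2\le1$ on $\mathcal C$, so $\varphi\in\overline\Omega$. Thus $\overline\Omega$ meets the unit circle exactly at the fifth roots of unity.

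The vectors $u_m=(1,\zeta^m)/\sqrt5$ and coefficients $\varphi_m=\zeta^m$, $m\in[5]$, represent $J$ over $\overline\Omega$. So the local condition of Theorem 5 holds with five outcomes and $\theta=0$, for every $\tau<1$.

Conversely, take any rank-1 representation of $J$ over $\overline\Omega$, and write $u_m=(a_m,b_m)$. Then
$$\sum_m|a_m|^2=\sum_m|b_m|^2=\sum_m\varphi_ma_m\bar b_m=1.$$
Equality in the Cauchy–Schwarz inequality forces $b_m=\varphi_ma_m$, and $|\varphi_m|=1$ whenever $a_m\neq0$. The first column of $J$ gives $\sum_m|a_m|^2\varphi_m=\sum_m|a_m|^2\varphi_m^2=0$. A probability distribution on the fifth roots of unity with these two moments zero is uniform. So every representation of $J$ over $\overline\Omega$ uses five distinct coefficients.

Finally, suppose that the local condition held with four outcomes along a sequence $\tau\to1$. By (2), $\tau=\|Z_k\|\le\cos\theta$, so $\theta\to0$. A subsequence would converge to a four-outcome representation of $J$ over $\overline\Omega$, which does not exist. Hence, for all $\tau$ close enough to $1$, no four-outcome POVM satisfies the condition at any angle.

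## VII. Conclusion

For $n\ge2$, the worst-case number of outcomes in a POVM-based representation equals the dimension of the corresponding family of determinantal curves or hypersurfaces. For one $n\times n$ matrix and a convex region it is $n(n+3)/2$, and the effects can be rank-1. This fixes the size of the local certificates in a decentralized stability test with heterogeneous coupling. Two questions remain open: (i) the exact number of *rank-1* outcomes for $d\ge3$, which lies between $(d-1)n^2+1$ and $(d+1)n^2$; and (ii) a numerically reliable version of the limiting construction in Section V.

## Appendix A. Proof of Lemma 3

Let $f:=\det\Lambda$, a non-zero real polynomial of degree at most $a$.

**Case $d=2$.** If $\dim\ker\Lambda(z_m)=r$, then in a suitable basis $r$ columns of $\Lambda$ vanish at $z_m$. So $f$ vanishes there to order at least $r$. If the claim fails, there are integers $r_m\ge0$ with sum $\delta_a+1$ such that $f$ vanishes to order at least $r_m$ at each $z_m$.

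These conditions form a homogeneous linear system in the $\delta_a+1$ coefficients of $f$. Its entries are integer polynomials in the coordinates of $\mathbf z$. All its minors of order $\delta_a+1$ vanish at $\mathbf z$, so they vanish identically by algebraic independence. The system therefore has a non-zero real solution for every real list of points.

Let $g$ be such a solution for the points $(m,m^{a+1})$, $m\in[N]$. Distinct monomials of degree at most $a$ give distinct powers of $t$ under the substitution $(t,t^{a+1})$. So $g(t,t^{a+1})$ is a non-zero polynomial with at most $\delta_a+1$ terms. It has at least $\sum_mr_m=\delta_a+1$ positive roots, counted with multiplicity. This contradicts Descartes' rule of signs.

**Case $d\ge3$.** Let $\mathcal V$ be the Zariski closure of the image of $\chi$, for size $a$, in the projective space of polynomials of degree at most $a$. It is defined over $\mathbb Q$, and has dimension $\delta_a$ by Lemma 1. It contains the class of $f$. This is immediate if $\Lambda_0$ is invertible, and follows by a limit otherwise.

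Scale $f$ so that one coefficient is $1$. Its coefficients then generate a field $\mathbb F$ of transcendence degree at most $\delta_a$ over $\mathbb Q$. Suppose $f$ vanishes at $r$ of the $z_m$. The coordinates of each such point have transcendence degree at most $d-1$ over $\mathbb F$. Algebraic independence gives $rd\le\delta_a+r(d-1)$, and so $r\le\delta_a$. ∎

## Appendix B. Proof of Lemma 4

Use induction on $n$, assuming both claims for all smaller positive sizes. Nothing is assumed when $n=1$.

Let $X=(X_0,\dots,X_d)=\sum_m(1,z_m)\otimes E_m$ be a boundary point. There is a non-zero linear functional $X\mapsto\sum_{i=0}^d\operatorname{tr}(\Lambda_iX_i)$ that is non-negative on the cone and zero at this point. The corresponding pencil satisfies $\Lambda(z_m)\succeq0$ for all $m$, and $\sum_m\operatorname{tr}(\Lambda(z_m)E_m)=0$. Hence
$$\Lambda(z_m)E_m=0,\qquad m\in[N]. \tag{6}$$

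Let $V:=\bigcap_m\ker\Lambda(z_m)$, $b:=\dim V$ and $a:=n-b$. Since $\mathbf z$ affinely spans $\mathbb R^d$, every $\Lambda(\xi)$ annihilates $V$. Thus $\Lambda=\Lambda'\oplus0$ on $V^\perp\oplus V$, and $a\ge1$ because $\Lambda\ne0$. At the barycentre of $\mathbf z$, the pencil $\Lambda'$ is an average of positive semidefinite matrices with no common kernel. It is therefore positive definite there, and Lemma 3 applies to it.

Let $\Pi$ be the orthogonal projection onto $V^\perp$, and factor $E_m=F_mF_m^*$. By (6), the range of $\Pi F_m$ lies in $\ker\Lambda'(z_m)$. Multiply $F_m$ on the right by a unitary so that $\Pi F_m$ has at most $\dim\ker\Lambda'(z_m)$ non-zero columns. Separating the corresponding columns of $F_m$ from the others gives
$$E_m=E'_m+E''_m,\qquad \operatorname{rank}E'_m\le\dim\ker\Lambda'(z_m),$$
where both terms are positive semidefinite and $E''_m$ has range in $V$.

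By Lemma 3, $(E'_m)$ has length at most $\delta_a$. This proves the first claim if $b=0$. Otherwise $\sum_m(1,z_m)\otimes E''_m$ can be regarded as a point of $\mathcal K_b(\mathbf z)$. By induction, it has a decomposition on $V$ of length at most $\delta_b+1$. Adding the two decompositions gives length at most $\delta_a+\delta_b+1\le\delta_n$, by (3).

For an arbitrary point of the cone, fix a non-zero $v\in\mathbb C^n$. Subtract the largest multiple of $(1,z_1)\otimes vv^*$ that leaves the remainder in the cone. This multiple exists because the cone is closed and the first component must stay positive semidefinite. The remainder is a boundary point, and the subtracted term has length at most one. ∎

## Appendix C. Proof of Theorem 3

**A pencil.** By Lemma 1, the differential of $\chi$ has rank $\delta_n$ on a non-empty Zariski open set. Also, $\chi(A)$ is irreducible of degree $n$ on such a set. For $d=2$ this follows from the density in Lemma 1. For larger $d$ it follows by setting $\xi_3=\dots=\xi_d=0$. Hermitian tuples are Zariski dense, so some $A\in(\mathbb H^n)^d$ has both properties. Put
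$$\Lambda(\xi):=I_n+\sum_i\xi_iA_i,\qquad f:=\det\Lambda,\qquad P:=\operatorname{adj}\Lambda.$$
The differential of $\chi$ at $A$ maps the Hermitian directions onto the real space
$$\mathcal W:=\Big\{\xi\mapsto\sum_{i\in[d]}\xi_i\operatorname{tr}(P(\xi)H_i):\ H_i\in\mathbb H^n\Big\},$$
which therefore has dimension $\delta_n$. A non-zero $g\in\mathcal W$ has degree at most $n$ and $g(0)=0$, so it is not divisible by $f$.

Let $\mathcal B$ be the boundary of $\{\xi\in\mathbb R^d:\Lambda(\xi)\succeq0\}$. The latter is a proper convex subset of $\mathbb R^d$ with non-empty interior, so $\mathcal B$ has dimension $d-1$, and $f$ vanishes on it. A polynomial not divisible by the irreducible $f$ shares with it a zero set of dimension at most $d-2$. Such a polynomial cannot vanish throughout $\mathcal B$.

**The points.** Choose $z_1,\dots,z_{\delta_n}\in\mathcal B$ in turn. At step $m$, take a non-zero $g_m\in\mathcal W$ that vanishes at the earlier points, and choose $z_m\in\mathcal B$ such that
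$$g_m(z_m)\prod_{i<m}\operatorname{tr}\big(\Lambda(z_m)P(z_i)\big)\ne0. \tag{7}$$
Condition (7) forces $P(z_m)\neq0$. So $\ker\Lambda(z_m)$ is a line, and $P(z_m)$ is positive semidefinite of rank one with this line as its range. Each trace factor in (7) is thus an affine function of $z_m$ that is positive at the origin. It is not divisible by $f$, since $n\ge2$. Neither is the whole product, and so the choice is always possible.

The trace factors show that the lines $\ker\Lambda(z_m)$ are pairwise distinct. The matrix $(g_m(z_i))$ is triangular and invertible, so evaluations at the $z_m$ form a basis of the dual of $\mathcal W$. Consequently the tuples $z_m\otimes P(z_m)$ are linearly independent, and their span contains $\xi\otimes P(\xi)$ for every $\xi\in\mathbb R^d$. For small $\xi\ne0$, the matrix $P(\xi)$ is invertible. So the ranges of the $P(z_m)$ span $\mathbb C^n$, and $S:=\sum_mP(z_m)$ is positive definite.

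**The tuple.** The effects $E_m:=S^{-1/2}P(z_m)S^{-1/2}$ form a rank-1 POVM. Define the tuple by (1), and let $\Omega:=\operatorname{Co}(\{z_m\})$. The pencil $\tilde\Lambda:=S^{1/2}\Lambda S^{1/2}$ is positive semidefinite on $\Omega$. For any representation $(w_t,F_t)$ of this tuple over $\Omega$,
$$\sum_t\operatorname{tr}(\tilde\Lambda(w_t)F_t)=\sum_m\operatorname{tr}(\tilde\Lambda(z_m)E_m)=0.$$
So the range of $F_t$ lies in $\ker\tilde\Lambda(w_t)$.

Write $w_t=\sum_m\vartheta_mz_m$ with convex weights. Then $\ker\tilde\Lambda(w_t)$ is the intersection of the distinct lines $\ker\tilde\Lambda(z_m)$ with $\vartheta_m>0$. If $F_t\ne0$, it follows that $w_t=z_m$ for some $m$, and that $F_t$ is a multiple of $E_m$. By linear independence of the $z_m\otimes E_m$, the effects at $z_m$ sum to $E_m$. Hence all $\delta_n$ points are used. ∎

## Appendix D. Proof of Theorem 4

**The cover.** Splitting effects leaves the coefficient sets unchanged, so all POVMs may be taken rank-1. The square-root factorization that follows is the one used in [1], [2].

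Let $Z_k=\sum_m\varphi_{k,m}u_{k,m}u_{k,m}^*$. As in (2), write $Y_\ell=V_\ell^*C_\ell^2V_\ell$, where the isometry $V_\ell$ has rows $v_{\ell,i}^*$, and $C_\ell=\bigoplus_ic_{\ell,i}$ with $c_{\ell,i}^2=\psi_{\ell,i}$. Put $C:=\bigoplus_\ell C_\ell$ and $R:=(B\otimes I_n)\bigoplus_\ell V_\ell^*$. Then $L=ZRC^2R^*$ has the same non-zero eigenvalues as $M:=CR^*ZRC$. Since the right side of (4) contains $0$, it suffices to show that it contains $\operatorname{num}(M)$.

Let $x$ be a unit vector with blocks $x_\ell$ and entries $x_{\ell,i}$. Set $\alpha_{k,m,\ell,i}:=B_{k,\ell}\,u_{k,m}^*v_{\ell,i}\,x_{\ell,i}$, and
$$w'_{k,m}:=\sum_{\ell\in\mathcal E_k,\,i}c_{\ell,i}\,\Re\alpha_{k,m,\ell,i},\qquad w''_{k,m}:=\sum_{\ell\in\mathcal E_k,\,i}c_{\ell,i}\,\Im\alpha_{k,m,\ell,i}.$$
Direct expansion gives
$$x^*Mx=\sum_{k,m}\varphi_{k,m}(w'_{k,m}-jw''_{k,m})(w'_{k,m}+jw''_{k,m})=\sum_{k,m}\varphi_{k,m}\big((w'_{k,m})^2+(w''_{k,m})^2\big). \tag{8}$$

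The set $\operatorname{Co}(\{\pm c_{\ell,i}:\ell\in\mathcal E_k\})$ is the unit ball of a norm $\|\cdot\|_k$ on its real span. Every $w$ in that span satisfies $w^2\in\|w\|_k^2\,\mathcal S_k$. The span has dimension at most two, so John's theorem [18] gives real linear functionals $\lambda_1,\lambda_2$ on it such that
$$\lambda_1(w)^2+\lambda_2(w)^2\le\|w\|_k^2\le2\big(\lambda_1(w)^2+\lambda_2(w)^2\big).$$
Write $\lambda_h(C_\ell):=\bigoplus_i\lambda_h(c_{\ell,i})$. Then
$$\begin{aligned}
\sum_m\big(\|w'_{k,m}\|_k^2+\|w''_{k,m}\|_k^2\big)
&\le2\sum_{h\in[2]}\sum_m\Big|\sum_{\ell\in\mathcal E_k,\,i}\lambda_h(c_{\ell,i})\,\alpha_{k,m,\ell,i}\Big|^2\\
&=2\sum_{h\in[2]}\Big\|\sum_{\ell\in\mathcal E_k}B_{k,\ell}V_\ell^*\lambda_h(C_\ell)x_\ell\Big\|^2\\
&\le2|\mathcal E_k|\sum_{\ell\in\mathcal E_k}\|x_\ell\|^2 .
\end{aligned}$$
The equality uses $\sum_mu_{k,m}u_{k,m}^*=I_n$. The last step uses the Cauchy–Schwarz inequality, $\|V_\ell^*\|=1$ and $\sum_h\lambda_h(c_{\ell,i})^2\le1$.

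Thus (8) is a non-negative combination of points in the sets $4|\mathcal E_k|\varphi_{k,m}\mathcal S_k$. Each edge has two end nodes, so the total weight is at most $\frac12\sum_k\sum_{\ell\in\mathcal E_k}\|x_\ell\|^2=1$. The remaining weight can be placed at $0$, which proves (4).

**Sharpness.** For two nodes and one edge, the non-zero eigenvalues of $L$ are those of $(Z_1+Z_2)Y_1$. Take
$$Z_1=Z_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Y_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},$$
represented by their spectral decompositions. Then $2j\in\operatorname{spec}(L)$. All coefficients are $\pm1$, and
$$\mathcal S_k=\{(a+jb)^2:a,b\in\mathbb R,\ |a|+|b|\le1\}.$$
Imaginary parts on this set are at most $1/2$ in modulus. So the constant in (4) must be at least $4$.

**Numerical ranges.** On the same graph, for $\epsilon>0$, take
$$Z_1=Z_2=\begin{bmatrix}0&j\\j&1\end{bmatrix},\qquad Y_1=\begin{bmatrix}1&0\\0&-\epsilon^2\end{bmatrix}.$$
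The characteristic polynomial of $Z_1Y_1$ is $\lambda^2+\epsilon^2\lambda-\epsilon^2$. So $L$ has a real eigenvalue below $-2\epsilon$.

Every $z\in\operatorname{num}(Z_1)$ has the form $t^2+2jt\sigma$ with $t,\sigma\in[-1,1]$. Every $s\in\mathcal S(\operatorname{num}(Y_1))$ has the form $(a+j\epsilon b)^2$ with $a,b$ real and $|a|+|b|\le1$. Therefore
$$\Re(zs)=(ta-2\epsilon\sigma b)^2-\epsilon^2b^2(4\sigma^2+t^2)\ge-5\epsilon^2 .$$
With any constant $K>0$ in place of $4$, the proposed cover lies in $\{w:\Re w\ge-5K\epsilon^2\}$. It misses the eigenvalue once $\epsilon<2/(5K)$. ∎
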